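# SECOND-ORDER CHARACTERIZATION OF LIPSCHITZ STABILITY IN OPTIMAL CONTROL OF NON-SMOOTH, SEMILINEAR PARABOLIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a tracking problem for a semilinear heat equation on a $C^2$ domain in two or three dimensions. The control is distributed and unconstrained, and the nonlinearity is monotone and piecewise $C^2$ with finitely many kinks. We prove that a stationary control is a Lipschitz stable local minimizer if and only if two explicit conditions hold. One is a strict sign condition on the adjoint state near the kinks. The other is positivity of a second-order form that contains a weighted spatial variation of the multiplier. The reference desired state is bounded, and the reference desired control is regular (for instance zero). Their perturbations are small in $L^\infty$ and in the space of square integrable controls with continuous states, respectively. Nothing is assumed about the level sets of the state.

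**Key words.** Optimal control of PDEs, non-smooth optimization, second-order conditions, Lipschitz stability, uniform quadratic growth, functions of bounded variation

**AMS subject classifications.** 49K40, 49K20, 35K58, 49J52

## 1. Introduction

We consider the problem

$$
\left.\begin{aligned}
\min\quad&\tfrac12\|y-y_d\|_{L^2(Q)}^2+\tfrac\nu2\|u-u_d\|_{L^2(Q)}^2\\
\text{s.t.}\quad&\partial_ty-\Delta y+f(y)=u\ \text{ in }Q=(0,T)\times\Omega,\\
&y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=0,
\end{aligned}\right\}\tag{P}
$$

where $f$ is monotone and piecewise $C^2$ with finitely many kinks, e.g. $f=\max(0,\cdot)$. Our aim is to decide when a local solution persists, stays locally unique and varies Lipschitz continuously under perturbations of $(y_d,u_d)$. For smooth state equations, this property is characterized by strong second-order conditions [13, 19].

For non-smooth parabolic equations, strong stationarity was established in [14], and second-order sufficient conditions by Betz [2]. As in [3, 9], these conditions include a "safety distance": the adjoint state must have a prescribed sign where the state is close to a kink. They yield quadratic growth at a single point, and their necessity is not addressed.

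For elliptic equations, no-gap conditions for local optimality are known under structural assumptions on the state $\bar y$. In [16, 17], the measure of $\{0<|\bar y-\theta|<\varepsilon\}$ has to be $O(\varepsilon)$ at each kink $\theta$. The explicit second-order term in [17] further requires $\nabla\bar y\ne0$ on $\{\bar y=\theta\}$. It is a surface integral with weight $1/|\nabla\bar y|$, of a type that goes back to [5, 6]; see also [7]. Lipschitz dependence on a sparsity parameter is deduced from quadratic growth in [17]. We are not aware of a characterization of Lipschitz stability for a problem of type (P).

Theorem 4.5 below provides one, without structural assumptions. Let $\bar p$ be the adjoint state, $\kappa_\theta$ the jump of $f'$ at $\theta$, and $\bar\chi_\theta\in\partial\max(0,\cdot)(\bar y-\theta)$ the multiplier. Under Assumption 2.1, stability in the sense of Definition 4.1 is equivalent to the following two conditions.

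* Near $\{\bar y=\theta\}$, the function $\kappa_\theta\bar p$ is strictly negative, relative to a weight that accounts for the boundary and terminal conditions.
* The Hessian of the Lagrangian, increased by
$$\sum_\theta|\kappa_\theta|\int_0^T\!\!\int_{\{\eta(t)\neq0\}}\frac{|\bar p|\,\eta^2}{|\nabla\bar y|}\,d|D\bar\chi_\theta(t)|\,dt,$$
is positive for every linearized state $\eta\ne0$.

Thus a safety distance is necessary for stability. The level sets may have positive measure or infinite perimeter, and $\nabla\bar y$ may vanish on them. Only the spatial variation of the multiplier counts. As a consequence, strict complementarity does not imply stability, even if the critical cone is trivial (Example 5.2).

Section 2 collects the assumptions and first-order facts. Section 3 proves matching lower and upper bounds for the curvature term; the upper bound is the main step of the paper. Section 4 contains the characterization, and Section 5 treats concrete settings.

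**Notation.** Points of $Q$ are written $z=(t,x)$. We set $N=n+2$ and $\mathfrak d(x)=\operatorname{dist}(x,\partial\Omega)$. The symbol $\nabla$ refers to $x$ only. We write $\|\cdot\|_s$ for the norm of $L^s(Q)$, $(\cdot,\cdot)$ for the scalar product of $L^2(Q)$, $\operatorname{avg}$ for mean values, and $B_X(x,R)$ for open balls. The operators $L=\partial_t-\Delta$ and $L^*=-\partial_t-\Delta$ carry homogeneous Dirichlet conditions and zero initial and terminal values, respectively. Finally,

$$\mathbb W=L^{-1}(L^2(Q))\subset W^{2,1}_2(Q),\qquad Y=\mathbb W\cap C(\bar Q),\qquad U=L(Y),$$

with $\|u\|_U=\|u\|_2+\|L^{-1}u\|_\infty$. The data $\xi=(y_d,u_d)$ vary in $\Xi=L^\infty(Q)\times U$, normed by the maximum of the two norms.

## 2. Standing assumptions and known results

**Assumption 2.1.** *The following is assumed throughout.*

1. *$\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded $C^2$ domain, and $T,\nu>0$.*
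2. *$f$ is continuous and nondecreasing with $f(0)=0$. There is a finite set $\mathcal N$ such that $f$ is $C^2$ on the closure of each component of $\mathbb R\setminus\mathcal N$, and $\kappa_\theta:=f'_+(\theta)-f'_-(\theta)\neq0$ for $\theta\in\mathcal N$.*
3. *The reference data $\bar\xi=(\bar y_d,\bar u_d)$ satisfy $\bar y_d\in L^\infty(Q)$ and $\bar u_d\in W^{2,1}_8(Q)$, with $\bar u_d=0$ on $(0,T)\times\partial\Omega$.*

We use the following standard facts [10, 12]. For bounded $d\ge0$ and $2\le s<\infty$, the operators $L+d$ and $L^*+d$ have maximal $L^s$-regularity and satisfy the maximum principle. The space $\mathbb W$ embeds into $L^{10}(Q)\cap C([0,T];L^2(\Omega))$, and compactly into $L^2(0,T;H_0^1(\Omega))$. Functions in $W^{2,1}_8(Q)$ are Lipschitz for the metric $|x-x'|+|t-t'|^{1/2}$, and $v\mapsto(v,\nabla v)$ is compact from $W^{2,1}_8(Q)$ to $C(\bar Q)^{n+1}$. The Lipschitz property implies

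$$\|v\|_\infty\le C\|v\|_{W^{2,1}_8}^{N/(N+2)}\|v\|_2^{2/(N+2)}.\tag{2.1}$$

Hardy's inequality gives

$$\int_Q(t^{-2}+\mathfrak d^{-2})\,\eta^2\le C\|\eta\|_{\mathbb W}^2.\tag{2.2}$$

For $u\in U$, the state equation has a unique solution $S(u)\in Y$. Indeed, $S(u)-L^{-1}u$ solves a monotone equation with bounded data. The map $S:U\to Y$ is bounded on bounded sets and has the continuous inverse $y\mapsto Ly+f(y)$. A difference of states solves a linear equation with a bounded coefficient, so that on bounded subsets of $U$

$$\|S(u)-S(u')\|_{\mathbb W}\le C\|u-u'\|_2,\qquad\|S(u)-S(u')\|_\infty\le C\|u-u'\|_U.\tag{2.3}$$

We denote the reduced objective by $J_\xi:U\to\mathbb R$.

**Remark 2.2.** The space $U$ consists of all square integrable controls with continuous states. The control spaces $L^r(0,T;L^2(\Omega))$, $r>4/(4-n)$, used in [2] embed continuously into it.

Let $\beta_\theta$ be the jump of $f''$ at $\theta$. There is $f_0\in C^2(\mathbb R)$ with

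$$f(y)=f_0(y)+\sum_{\theta\in\mathcal N}\Big(\kappa_\theta(y-\theta)^++\tfrac12\beta_\theta\big((y-\theta)^+\big)^2\Big).$$

A *selection* for $y\in Y$ is a family $\chi=(\chi_\theta)$ of measurable functions with $1_{\{y>\theta\}}\le\chi_\theta\le1_{\{y\ge\theta\}}$. We put

$$d(y,\chi)=f_0'(y)+\sum_\theta\big(\kappa_\theta\chi_\theta+\beta_\theta(y-\theta)^+\big),\qquad c(y,\chi)=f_0''(y)+\sum_\theta\beta_\theta\chi_\theta.$$

These equal $f'(y)$ and $f''(y)$ away from the kinks, and $d(y,\chi)\ge0$. A control $u\in U$ with state $y$ is *stationary* for $\xi$ if there are a selection $\chi$ and $p\in W^{2,1}_8(Q)$ with

$$L^*p+d(y,\chi)p=y-y_d,\qquad p+\nu(u-u_d)=0.\tag{2.4}$$

The next lemma is the strong stationarity result of [14] in our spaces.

**Lemma 2.3.** *Every local minimizer $u$ of $J_\xi$ is stationary, and $\kappa_\theta p\le0$ a.e. on $\{y=\theta\}$.*

*Proof.* Set $p=-\nu(u-u_d)$. For $w\in Y$, differentiate the objective along the states $y+\tau w$ at $\tau=0^+$. This gives

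$$(y-y_d,w)-(p,Lw)\ge\int_Qp\,f'(y;w).$$

Using $\pm w$, we see that the left-hand side equals $(\lambda,w)$ for some $\lambda\in L^2(Q)$. Hence $L^*p+\lambda=y-y_d$. By density, $pf'_+(y)\le\lambda\le pf'_-(y)$ a.e. Both assertions follow. □

For $y,w\in Y$ and a selection $\chi$ for $y$, define the remainders

$$
\begin{aligned}
\mathfrak r_\theta&=(y+w-\theta)^+-(y-\theta)^+-\chi_\theta w,\\
\hat{\mathfrak r}_\theta&=\tfrac12\big((y+w-\theta)^+\big)^2-\tfrac12\big((y-\theta)^+\big)^2-(y-\theta)^+w.
\end{aligned}
$$

The first vanishes where $|y-\theta|>|w|$. As a function of $w$, it is convex, nonnegative and zero at $0$, with primitive $\hat{\mathfrak r}_\theta-\chi_\theta w^2/2$. Thus

$$0\le\mathfrak r_\theta\le|w|,\qquad0\le\hat{\mathfrak r}_\theta\le\tfrac12w^2,\qquad|\hat{\mathfrak r}_\theta-\tfrac12\chi_\theta w^2|\le|w|\mathfrak r_\theta.\tag{2.5}$$

Let $u$ be stationary, $u'\in U$ and $w=S(u')-S(u)$. Testing (2.4) with $w$, as in [2, Lemma 4.2], yields

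$$
\begin{aligned}
J_\xi(u')-J_\xi(u)={}&\tfrac\nu2\|u'-u\|_2^2+\tfrac12\|w\|_2^2-\int_Qp\big(f_0(y+w)-f_0(y)-f_0'(y)w\big)\\
&-\sum_\theta\int_Qp\,(\kappa_\theta\mathfrak r_\theta+\beta_\theta\hat{\mathfrak r}_\theta).
\end{aligned}\tag{2.6}
$$

From now on, $\bar u$ is a fixed stationary control for $\bar\xi$, with associated $\bar y,\bar p,\bar\chi$. We write $\bar d=d(\bar y,\bar\chi)$ and $\bar c=c(\bar y,\bar\chi)$.

By (2.4), $\bar u$ belongs to $W^{2,1}_8(Q)$ and vanishes on the lateral boundary. The function $\partial_t\bar y$ solves the heat equation with right-hand side $\partial_t(\bar u-f(\bar y))\in L^8(Q)$ and initial value $\bar u(0)$. It therefore belongs to $W^{2,1}_8(Q)$, and

$$\bar y\in W^{2,8}(Q)\quad\text{jointly in }(t,x).\tag{2.7}$$

We measure adjoint states against the weight $\varpi=(L^*)^{-1}1$, that is, $\varpi(t)=\int_0^{T-t}e^{s\Delta}1\,ds$. One has $0<\varpi\le T-t$ in $Q$. By Hopf's lemma, $\varpi\ge c_\tau\mathfrak d$ for $t\le T-\tau$. If $|t-t'|\le\rho$, $|x-x'|\le\rho$, $\mathfrak d(x)\ge3\rho$ and $T-t'\ge a\rho\ge\rho^2$, then

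$$\varpi(t,x)\le C(1+a^{-1})\,\varpi(t',x').\tag{2.8}$$

The comparison in time holds because $\varpi$ is concave and decreasing in $t$. The comparison in space follows from the elliptic Harnack inequality, since $0\le-\Delta\varpi\le1$ and $\varpi(t',x')\ge\rho^2/C$.

**Definition 2.4.** *The* sign condition *holds if there is $\delta>0$ such that, for all $\theta\in\mathcal N$,*

$$\operatorname{sgn}(\kappa_\theta)\,\bar p\le-\delta\varpi\quad\text{on }\{|\bar y-\theta|\le\delta\}.\tag{S}$$

**Lemma 2.5.** *Let $u_k$ be stationary for $\xi_k$, with $u_k\to\bar u$ in $U$ and $\xi_k\to\bar\xi$ in $\Xi$. Then $|\bar p|\le C\varpi$ and $\|(p_k-\bar p)/\varpi\|_\infty\to0$. If (S) holds, then $\chi_k\rightharpoonup^*\bar\chi$ in $L^\infty(Q)$.*

*Proof.* By (2.4), $p_k$ is bounded in $W^{2,1}_8(Q)$ and tends to $\bar p$ in $L^2(Q)$. Hence $p_k$ and $\nabla p_k$ converge uniformly, which gives the weighted convergence for $t\le T-\tau$.

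The maximum principle yields $|p_k|,|\bar p|\le C\varpi$. For $t\ge T-\tau$ we thus have $|L^*(p_k-\bar p)|\le o(1)+C\tau$, and so $|p_k-\bar p|\le(o(1)+C\tau)\varpi$. Since $\tau$ is arbitrary, the weighted convergence follows.

Every weak* accumulation point $\chi$ of $\chi_k$ is a selection for $\bar y$ with $d(\bar y,\chi)\bar p=\bar d\bar p$. Under (S), this forces $\chi=\bar\chi$. □

## 3. The curvature term

In this section we assume (S). Up to Proposition 3.4, we fix one kink $\theta$ and omit the index.

**Definition 3.1.** *For a selection $\chi$ for $\bar y$ and $\eta\in\mathbb W$, let $m$ be the distribution $\nabla(\chi\eta^2)-\chi\nabla(\eta^2)$ on $Q$. If $m$ is a Radon measure, we set*

$$\mathcal C(\chi,\eta)=\int_Q\frac{|\bar p|}{|\nabla\bar y|}\,d|m|\in[0,\infty],\qquad\text{where }1/0=\infty.$$

*Otherwise we set $\mathcal C(\chi,\eta)=\infty$.*

**Remark 3.2.** The support of $m$ lies in $Q\cap\{\bar y=\theta\}$, where $\bar p\ne0$. By Lemma A.1, $\mathcal C$ is the integral displayed in the introduction. If it is finite, then $|m|$ does not charge $\{\nabla\bar y=0\}$, and hence

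$$\mathcal C(\chi,\eta)=\int_0^T\!\!\int_{\{\bar y(t)=\theta,\ \nabla\bar y(t)\ne0\}}\frac{|\bar p|\eta^2}{|\nabla\bar y|}\,d\mathcal H^{n-1}dt.$$

The degenerate part of the level set thus acts only through the constraint $\eta^2D\chi(t)=0$ on $\{\nabla\bar y(t)=0\}$.

**Proposition 3.3.** *Let $y_k\to\bar y$ in $Y$, with selections $\chi_k\rightharpoonup^*\chi$. Let $\eta_k\in Y$ satisfy $\eta_k\rightharpoonup\eta$ in $\mathbb W$, and let $0<\tau_k\to0$. Denote by $\mathfrak r_k,\hat{\mathfrak r}_k$ the remainders for $(y_k,\chi_k)$ and $w=\tau_k\eta_k$. If $\mu_k=2\mathfrak r_k/\tau_k^2$ is bounded in $L^1_{\rm loc}(Q)$, then*

$$\mathfrak r_k/\tau_k\to0\ \text{ in }L^2(Q),\qquad2\hat{\mathfrak r}_k/\tau_k^2-\chi_k\eta_k^2\to0\ \text{ in }L^1(Q),\tag{3.1}$$

*and $\mathcal C(\chi,\eta)\le\liminf\int_Q|\bar p|\mu_k$.*

*Proof.* Both $\eta_k$ and $\nabla\eta_k$ converge strongly in $L^2$. The functions $\mathfrak r_k/\tau_k$ tend to zero in $L^1_{\rm loc}$ and are bounded by $|\eta_k|$. Together with (2.5), this gives (3.1).

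Pass to a subsequence that realizes the lower limit and for which $\mu_k$ converges weakly* to a Radon measure $\mu$ on $Q$. For each spatial direction $i$, the chain rule gives

$$\mu_k\,\partial_iy_k=\partial_i\big(2\hat{\mathfrak r}_k/\tau_k^2\big)-2\big(\chi_k\eta_k+\mathfrak r_k/\tau_k\big)\partial_i\eta_k.\tag{3.2}$$

Take a box $B'\times I\Subset Q$, where $I$ is an interval in the variable $x_i$. Let $G_k$ be the set of $z'\in B'$ with

$$\|\partial_i(y_k-\bar y)(z',\cdot)\|_{H^1(I)}\le\|y_k-\bar y\|_{\mathbb W}^{1/2}.$$

Then $|B'\setminus G_k|\to0$, and $\partial_i(y_k-\bar y)\to0$ uniformly on $G_k\times I$.

Test (3.2) with $1_{G_k}\phi$, where $\phi\in C_c^\infty(B'\times I)$. We may integrate by parts in $x_i$, since $1_{G_k}$ does not depend on this variable. By (3.1), the right-hand side tends to $\langle m_i,\phi\rangle$. Therefore

$$|\langle m_i,\phi\rangle|\le\int|\phi|\,|\partial_i\bar y|\,d\mu.$$

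So $m$ is a Radon measure with $|m|\le|\nabla\bar y|\mu$, and $\mathcal C(\chi,\eta)\le\int|\bar p|\,d\mu\le\liminf\int|\bar p|\mu_k$. □

Next we show that this bound is attained. We push the state away from the kink, in the direction given by $\chi$. Each change of this direction in time is costly in $\mathbb W$. We therefore first rearrange $\chi$ in time, in a way that keeps its spatial variation under control.

**Proposition 3.4.** *Let $\chi$ be a $\{0,1\}$-valued selection for $\bar y$, let $\mathcal C(\chi,\eta)<\infty$, and let $\varepsilon>0$. There are $\varphi,e\in Y$ with $\|\varphi\|_Y+\|e\|_Y\le\varepsilon$ and $0<1/e\le C_\varepsilon(t^{-2}+\mathfrak d^{-2})$ in $Q$, such that*

$$\|1_{\{\bar y+\varphi+se>\theta\}}-\chi\|_1\le\varepsilon\quad\text{for all }|s|\le\tfrac14,\tag{3.3}$$

$$\int_Q|\bar p|\eta^2\mu\le\mathcal C(\chi,\eta)+\varepsilon,\qquad\text{where }\mu=\frac2e\,1_{\{|\bar y+\varphi-\theta|\le e/4\}}.\tag{3.4}$$

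*Proof.* Write $y$ for an extension of $\bar y-\theta$ to $W^{2,8}(\mathbb R^{n+1})$, see (2.7), and let $K=\{z\in\bar Q:y(z)=0\}$. We fix a $\{0,1\}$-valued Borel representative of $\chi$ that equals $1_{\{y>0\}}$ everywhere off $K$.

Let $\gamma\in(0,1/4)$, $a=\gamma^{3/2}$, $\varepsilon'>0$ and $\rho=T/M$ with $M\in\mathbb N$. Constants $C$ are independent of $\gamma,\varepsilon',\rho$, while $C_\gamma$ may depend on $\gamma$. The symbol $o(1)$ refers to $\rho\to0$.

By (S), there is a compact set $D\subset K\cap Q\cap\{\nabla y\ne0\}$ such that

$$\int_0^TG\,dt\le\varepsilon',\qquad G(t):=\int_\Omega1_{Q\setminus D}\frac{\varpi}{|\nabla y|}\,d|m_t|.$$

Here $m_t$ are the slices from Lemma A.1. Let $D'$ be a compact neighborhood of $D$ in $Q\cap\{|y|<\delta,\ \nabla y\ne0\}$.

*Step 1: the amplitude.* With $k_\rho(z)=\rho^{-n-1}\exp(-\sqrt{1+|z|^2/\rho^2})$, set

$$b=\Big(\gamma^8+k_\rho*\big(1_{\{\operatorname{dist}(\cdot,K)<8\rho\}}|D^2_{t,x}y|^8\big)\Big)^{1/8}.$$

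Then $\gamma\le b\le C\rho^{-1/2}$ and $|D^i_{t,x}b|\le C\rho^{-i}b$ for $i=1,2$. In particular, the values of $b$ on a ball of radius $4\rho$ are comparable. Since $D^2_{t,x}y=0$ a.e. on $K$, we have $\|b\|_2\le C\gamma+o(1)$.

By Morrey's inequality, there is a constant $C_1$ such that $e_0=C_1\rho^2b$ satisfies

$$\operatorname{osc}_{B(z,4\rho)}D_{t,x}y\le\frac{e_0(z)}{8\rho}\qquad\text{whenever }\operatorname{dist}(z,K)\le4\rho.\tag{3.5}$$

*Step 2: rearrangement in time.* For $\tau\in(a\rho,2a\rho)$, let $t_j=j\rho-\tau$, $j=1,\dots,M$, and $I_j=[t_j,t_{j+1}]$. With $\epsilon_\rho$ from Lemma A.1, we choose $\tau$ such that

$$
\begin{gathered}
\rho\sum_jG(t_j)\le4\varepsilon'/a,\qquad\rho\sum_j\epsilon_\rho(t_j)=o(1),\\
\sum_j\sum_{i=j,j+1}\int_{I_j}\|\chi(t)-\chi(t_i)\|_{L^1(\Omega)}dt=o(1).
\end{gathered}\tag{3.6}
$$

This is possible by Markov's inequality, because the means over $\tau$ of the three quantities are at most $\varepsilon'/a$, $o(1)$ and $o(1)$. We may also assume that the $t_j$ avoid all exceptional null sets of times.

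For fixed $x$, define $\tilde\chi(\cdot,x)$ on $I_j$ as follows.

* If $\chi(t_j,x)=\chi(t_{j+1},x)$, it equals this constant.
* Otherwise it is the monotone $\{0,1\}$-valued function that passes from $\chi(t_j,x)$ to $\chi(t_{j+1},x)$ and has the same integral over $I_j$ as $\chi(\cdot,x)$.

Extend $\tilde\chi$ constantly for $t<t_1$ and $t>t_M$, and by zero for $x\notin\Omega$. Each $I_j$ contributes at most one jump in time. By (3.6), $\tilde\chi\to\chi$ in $L^1(Q)$.

Let $\mathsf n_j$ be Lebesgue measure on $I_j$ plus point masses of size $\rho$ at both endpoints. Then

$$\int_{I_j}|\tilde\chi(t,x)-\tilde\chi(t,x')|\,dt\le\int_{I_j}|\chi(t,x)-\chi(t,x')|\,d\mathsf n_j(t).\tag{3.7}$$

Indeed, if the values for $x$ and $x'$ differ at an endpoint, the right-hand side is at least $\rho$. Otherwise the left-hand side is zero or equals $|\int_{I_j}(\chi(t,x)-\chi(t,x'))\,dt|$.

With $\sigma=2\tilde\chi-1$, we claim that

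$$\sigma y\ge-e_0/4\quad\text{a.e. in }(t_1,t_M)\times\Omega.\tag{3.8}$$

Let $z=(t,x)$ with $t\in I_j$. If $y(\cdot,x)$ has no zero in $I_j$, then $\sigma y>0$ there. Otherwise, let $l$ be its affine interpolant on $I_j$. By (3.5), $|y-l|\le E:=e_0(z)/8$ on $I_j$. If the endpoint values of $\chi$ agree, then $\sigma l\ge0$. If they pass from $0$ to $1$, then $l$ is nondecreasing and

$$\{l>E\}\subset\{\chi(\cdot,x)=1\}\subset\{l\ge-E\}.$$

The outer sets are terminal subintervals of $I_j$, so the inclusions remain true for $\tilde\chi$. Hence $\sigma l\ge-E$. The remaining case is symmetric, and (3.8) follows.

*Step 3: the perturbation.* Let $\psi$ be the mollification of $\sigma$ at scale $\rho$ in $x$ and at scale $\lambda=a\rho^3$ in $t$. Choose a smooth function $Z$ on $[0,\infty)$ with $Z(0)=0$ and $\min(r,1)\le Z(r)\le1$. Set

$$e=\min(1,t/\rho)\,Z(\mathfrak d/\rho)\,e_0,\qquad\varphi=e\psi.$$

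The required bound for $1/e$ is clear, and $\|e\|_\infty\le C\rho^{3/2}$.

We have $|\psi|\le1$, $|\nabla^i\psi|\le C\rho^{-i}$ and $|\partial_t\psi|\le C/\lambda$. Moreover, $\int|\partial_t\psi|\,dt\le C$ on every interval of length $\rho$. It follows that

$$|\nabla^2e|+|\nabla^2\varphi|+|\partial_te|\le Cb,\qquad\|e\,\partial_t\psi\|_2^2\le\frac{C\rho^4}{\lambda\rho}\|b\|_2^2=\frac Ca\|b\|_2^2.$$

Therefore

$$\|e\|_Y+\|\varphi\|_Y\le C\gamma^{1/4}+o(1).\tag{3.9}$$

Since $e\to0$ uniformly and $\psi\to2\chi-1$ in $L^1(Q)$, the left-hand side of (3.3) is $o(1)$, uniformly in $s$.

It remains to prove (3.4). Let $\Sigma=\{|y+e\psi|\le e/4\}$, and note that $|y|\le5e/4$ on $\Sigma$.

*Step 4: the set $D'$ and the boundary layers.* The function

$$\Theta=\operatorname{avg}_{|s|\le1/4}1_{\{y/e+\psi+s>0\}}$$

tends to $\chi$ in $L^1(Q)$. It satisfies $\nabla\Theta=\mu g$, where $g=\nabla y-(y/e)\nabla e+e\nabla\psi$. On $\Sigma$ we have $|g-\nabla y|\le C\rho^{1/2}$.

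Let $\varepsilon''>0$. By smoothing $|\bar p|\nabla y/|\nabla y|^2$ and cutting off outside $D'$, we find $X\in C_c^\infty(Q;\mathbb R^n)$ with $|X|\le(1+\varepsilon'')|\bar p|/|\nabla y|$ and, for small $\rho$,

$$g\cdot X\ge(1-\varepsilon'')|\bar p|1_{D'}\quad\text{on }\Sigma.$$

Then

$$(1-\varepsilon'')\int_{D'}|\bar p|\eta^2\mu\le-\int_Q\Theta\operatorname{div}(\eta^2X)\longrightarrow\langle m,X\rangle\le(1+\varepsilon'')\,\mathcal C(\chi,\eta).$$

So $D'$ contributes at most $\mathcal C(\chi,\eta)+o(1)$ to (3.4).

Outside $D'$ we use $|\bar p|\le C\varpi$. Where $t\le2\rho$ or $\mathfrak d\le3\rho$, we have $\mu\le C_\gamma(t^{-2}+\mathfrak d^{-2})$. By (2.2), this layer contributes $o(1)$. Elsewhere $e=e_0$ and $\mu\le C/(\gamma\rho^2)$. Since $\varpi\le T-t$, the rest of the layer $t\ge T-2a\rho$ contributes at most $Ca^2/\gamma$.

Let $\Sigma'$ be the part of $\Sigma\setminus D'$ outside these layers. By (3.8), $\sigma\psi\le1/2$ on $\Sigma'$, that is,

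$$|\psi-\sigma|\ge\tfrac12\quad\text{a.e. on }\Sigma'.\tag{3.10}$$

Hence $\chi$ takes both values within distance $3\rho$ of almost every $z\in\Sigma'$, and (3.5) applies at such $z$. We discard the exceptional null set.

*Step 5: steep points of $\Sigma'$.* These are the points with $|\nabla y|\ge40e/\rho$. For $\ell=2^{-i}\rho$, $i\ge0$, let $\Sigma_i$ consist of those with $20e<\ell|\nabla y|\le40e$.

At $z\in\Sigma_i$ we have $|y|\le\ell|\nabla y|/16$. By (3.5), $\nabla y$ oscillates by at most $|\nabla y(z)|/320$ on $\{t\}\times B_\ell(x)$. Thus each sign of $y$ occupies a fixed fraction of this ball. In the notation of Lemma A.1, $A_\ell\chi\ge1/C$ on $\Sigma_i$.

Apply (A.1) with $\omega=1_{\Sigma_i}\varpi/e$. By (2.8) and (3.5), for small $\rho$,

$$\ell\omega^\ell\le C_\gamma1_{Q\setminus D}\,\varpi/|\nabla y|,\qquad\ell^2\sup\omega\le C_\gamma4^{-i}.$$

Furthermore, $\omega^\ell$ vanishes unless $e_0/|\nabla y|$ is comparable to $\ell$. Each point is therefore involved for a bounded number of indices $i$. Summation gives

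$$\sum_i\int_{\Sigma_i}\varpi\eta^2\mu\le C_\gamma\Big(\varepsilon'+\sup_{\ell\le\rho}\|\epsilon_\ell\|_{L^1(0,T)}\Big)=C_\gamma\varepsilon'+o(1).$$

*Step 6: flat points of $\Sigma'$.* Let $F=\Sigma'\cap\{|\nabla y|<40e/\rho\}$ and $\omega=1_F\varpi/e$, so that $\omega\le C/(\gamma\rho^2)$. By (3.10),

$$\int_F\varpi\eta^2\mu\le4\int_Q\omega\eta^2|\psi-\sigma|\le C\int_Q\omega\eta^2(A_\rho\tilde\chi+B).$$

Here $B(t,x)$ is the fraction of points $x'\in B_\rho(x)$ for which $t$ is within $\lambda$ of a jump of $\tilde\chi(\cdot,x')$. Since $\int_{I_j}B\,dt\le C\lambda$,

$$\int_Q\omega\eta^2B\le\frac{C\lambda}{\gamma\rho^2}\sum_j\int_\Omega\sup_{I_j}\eta^2\,dx\le\frac{Ca}\gamma\|\eta\|_{\mathbb W}^2.$$

For the other term, set $\omega_j(x)=\operatorname{ess\,sup}_{t\in I_j}\omega(t,x)$. On $I_j$ we have $\eta^2\le2\min_{I_j}\eta^2+2\rho\int_{I_j}|\partial_t\eta|^2dt$. With (3.7), we obtain for a.e. $x$

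$$
\int_{I_j}\omega\eta^2A_\rho\tilde\chi\,dt\le2\int_{I_j}\omega_j\eta^2A_\rho\chi\,d\mathsf n_j+C_\gamma\big(\operatorname{avg}_{I_j}A_\rho\tilde\chi\big)\int_{I_j}|\partial_t\eta|^2dt.
$$

Integrate over $x$ and sum over $j$. The second term gives $o(1)$, because the averages are bounded by one and tend to zero in $L^1$.

To the first term we apply (A.1) with $\ell=\rho$. If $z\in F$ and $|z'-z|\le2\rho$, then $|\nabla y(z')|\le41e(z)/\rho$ by (3.5). Together with (2.8), this shows that

$$\rho\,\omega_j^\rho\le C_\gamma1_{Q\setminus D}\,\varpi/|\nabla y|\quad\text{on }I_j\times\Omega.$$

By (3.6), the first term therefore gives at most

$$C_\gamma\sum_j\int_{I_j}(G+\epsilon_\rho)\,d\mathsf n_j\le C_\gamma\varepsilon'+o(1).$$

Collecting Steps 4–6 and recalling $a=\gamma^{3/2}$, we arrive at

$$\int_Q|\bar p|\eta^2\mu\le\mathcal C(\chi,\eta)+C\gamma^{1/2}+C_\gamma\varepsilon'+o(1).$$

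In view of (3.9), it suffices to choose first $\gamma$, then $\varepsilon'$, and finally $\rho$ small. □

Fractional values of the multiplier are handled by fast oscillation in time.

**Lemma 3.5.** *Let $\mathcal C(\bar\chi_\theta,\eta)<\infty$ for all $\theta$. There are $\{0,1\}$-valued selections $\chi^j\rightharpoonup^*\bar\chi$ for $\bar y$ and functions $\eta_j\in\mathbb W$ such that*

$$\eta_j\to\eta,\qquad L\eta_j+d(\bar y,\chi^j)\eta_j\to L\eta+\bar d\eta\qquad\text{in }L^2(Q),$$

*and $\limsup_j\mathcal C(\chi^j_\theta,\eta_j)\le\mathcal C(\bar\chi_\theta,\eta)$ for all $\theta$.*

*Proof.* For a phase $\tau\in(0,1)$, let $\chi^j_\theta=1_{\{\bar\chi_\theta>\operatorname{frac}(jt+\tau)\}}$. These are selections. For any choice of phases they converge weakly* to $\bar\chi_\theta$, as one sees by enclosing $\bar\chi_\theta$ between simple functions.

By Lemma A.1 and the coarea formula [1, Theorem 3.40], for a.e. $(\tau,t)$ the function $\chi^j_\theta(t)$ is locally BV on $\{\eta(t)\ne0\}$, and its variation there does not charge $\{\nabla\bar y(t)=0\}$. On the open set $\{\nabla\bar y(t)\ne0\}$ it agrees a.e. with $\bar\chi_\theta(t)$. Hence $\mathcal C(\chi_\theta^j,\eta)=\mathcal C(\bar\chi_\theta,\eta)$ for a.e. $\tau$.

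We can write $d(\bar y,\chi^j)=\bar d+P(z,jt+\tau)$, where $P$ is bounded, and is $1$-periodic with mean zero in its last argument. Given $\varepsilon>0$, choose a smooth function $V$, $1$-periodic in its last argument, with

$$\int_0^1\|\eta\,(P+\partial_\tau V)(\cdot,\tau)\|_2^2\,d\tau\le\varepsilon^2.$$

Set $\eta_j=\eta\,(1+j^{-1}V(z,jt+\tau))$. Then, in $L^2(Q)$,

$$L\eta_j+d(\bar y,\chi^j)\eta_j=L\eta+\bar d\eta+\eta\,(P+\partial_\tau V)(z,jt+\tau)+O(1/j).$$

For each $j$, the third term has norm at most $\varepsilon$ for a set of phases of positive measure. Also $\mathcal C(\chi^j_\theta,\eta_j)\le(1+O(1/j))\,\mathcal C(\chi_\theta^j,\eta)$. A diagonal argument with $\varepsilon\to0$ completes the proof. □

## 4. Second-order characterization of Lipschitz stability

**Definition 4.1.** *We call $\bar u$ a* stable local minimizer *if there are $R,R',L_0>0$ with the following properties. For each $\xi\in B_\Xi(\bar\xi,R')$, the functional $J_\xi$ has exactly one minimizer $u(\xi)$ on $B_U(\bar u,R)$. Moreover, $u(\bar\xi)=\bar u$ and*

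$$\|u(\xi)-u(\xi')\|_2\le L_0\big(\|y_d-y_d'\|_2+\|u_d-u_d'\|_2\big).$$

*We say that* uniform quadratic growth *holds with constant $\alpha>0$ if there is $R>0$ such that*

$$J_\xi(u')\ge J_\xi(u)+\alpha\|u'-u\|_2^2\tag{4.1}$$

*whenever $\xi\in B_\Xi(\bar\xi,R)$, $u,u'\in B_U(\bar u,R)$, and $u$ is stationary for $\xi$.*

These are two-norm versions of notions from [4, 11, 18]. If $\bar u$ is stable, the adjoint states of $u(\xi)$ are bounded in $W^{2,1}_8(Q)$ and Lipschitz in $\xi$ for the $L^2$-norms. By (2.1) and (2.4), $\xi\mapsto u(\xi)$ is then continuous from $\Xi$ to $U$.

**Lemma 4.2.** *If $\bar u$ is a stable local minimizer, then (S) holds.*

*Proof.* Fix $\theta$, and let $\sigma=\operatorname{sgn}\kappa_\theta$ and $\delta=R'/5$. Choose $\varepsilon\in(0,R')$ such that $\|y_d-\bar y_d\|_\infty\le\varepsilon$ implies $\|y-\bar y\|_\infty\le\delta$. Here $y$ and $p$ denote the state and adjoint state of $u(y_d,\bar u_d)$.

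*Step 1: for all such $y_d$, one has $\sigma p\le0$ on $\{|\bar y-\theta|\le\delta\}$.* Let $z_0=(t_0,x_0)\in Q$ belong to this set. We construct nearby minimizers whose states equal $\theta$ near $z_0$.

Take $\zeta\in C_c^\infty(\mathbb R^{n+1};[0,1])$ equal to one near the origin, and put

$$\zeta_j=\frac1j\sum_{i=j+1}^{2j}\zeta\big(4^i(t-t_0),2^i(x-x_0)\big).$$

The derivatives of the summands have supports with bounded overlap. Since $N\ge4$, we get $\|\zeta_j\|_{\mathbb W}^2\le C/j$ for large $j$.

For $\|v\|_U<R'$, let $y_v,p_v$ belong to $u(y_d,\bar u_d+v)$. Subtracting the state equations gives

$$L(y_v-y)-v=f(y)-f(y_v)+(p-p_v)/\nu=:\Psi(v).$$

The map $\Psi$ is $L^2$-Lipschitz with $\Psi(0)=0$. Its range is relatively compact in $L^2(Q)$ and bounded in $L^\infty(Q)$, say by $M$.

Let $\mathcal G=\{g:\|g\|_\infty\le M,\ \|g\|_2\le\varrho\}$, with $\varrho$ so small that $\|L^{-1}g\|_\infty\le\delta$ on $\mathcal G$. For $g\in\mathcal G$, define

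$$v_j(g)=L\big(\zeta_j(\theta-y-L^{-1}g)\big).$$

The factor $\theta-y-L^{-1}g$, its gradient and its image under $\partial_t-\Delta$ are uniformly bounded. Hence $\|v_j(g)\|_2\to0$ uniformly on $\mathcal G$, and $\|v_j(g)\|_U\le4\delta+o(1)$.

For large $j$, Schauder's theorem yields $g\in\mathcal G$ with $\Psi(v)=g$ for $v=v_j(g)$. Then $y_v=y+L^{-1}v+L^{-1}g$ equals $\theta$ near $z_0$. Lemma 2.3 gives $\sigma p_v(z_0)\le0$. As $j\to\infty$, we have $p_v\to p$ uniformly by (2.1), which proves the claim.

*Step 2: strictness.* Let $z=(t,x)\in Q$ with $|\bar y(z)-\theta|\le\delta$. Let $r>0$ be small, to be fixed independently of $z$. If $|\bar p(z)|>r$, Step 1 gives $\sigma\bar p(z)\le-r\varpi(z)/T$. So assume that $|\bar p(z)|\le r$.

Put $\mathcal Z_r=Q\cap((t,t+r^2)\times B_r(x))$ and $g=\varepsilon1_{\mathcal Z_r}$. Let $u_g,y_g,p_g,d_g$ belong to the data $(\bar y_d-\sigma g,\bar u_d)$, and set $q=\sigma(p_g-\bar p)$.

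We first note a growth estimate. If $u=u(\xi)$ and $\xi'=(y_d,u_d+v)$, minimality and the Lipschitz bound give $J_{\xi'}(u')\ge J_{\xi'}(u(\xi'))\ge J_{\xi'}(u)-\nu L_0\|v\|_2^2$. Choosing $v=(u'-u)/(2L_0)$ yields

$$J_\xi(u')\ge J_\xi(u(\xi))+\frac\nu{4L_0}\|u'-u(\xi)\|_2^2\tag{4.2}$$

for all $(\xi,u')$ near $(\bar\xi,\bar u)$.

For small $\varepsilon$, we may use (4.2) with $\xi=\bar\xi$ and $u'=u_g$. With the minimality of $u_g$, it follows that

$$\|u_g-\bar u\|_2^2\le C|(g,y_g-\bar y)|\le C\|g\|_{10/9}\|u_g-\bar u\|_2.$$

Thus $\|q\|_2\le Cr^{9N/10}$. By (2.1) and (2.3), $\|q\|_\infty+\|y_g-\bar y\|_\infty\le Cr$.

Write $q=(L^*)^{-1}g+q_1$. The first summand is nonnegative, and by duality its $L^2$-norm is at most $Cr^{9N/10}$. With $\hat r=r^{3/4}$, the Lipschitz continuity of $\bar p$ gives

$$|L^*q_1|=|y_g-\bar y-d_gp_g+\bar d\bar p|\le C\hat r\quad\text{on }\mathcal Z_{\hat r}.$$

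Apply the local maximum principle for subsolutions [12] to $|q_1|$, extended by zero. This gives

$$\sup_{\mathcal Z_r}|q_1|\le C\big(\hat r^{-N/2}\|q_1\|_2+\hat r^3\big)\le Cr^{21/10}.$$

For small $r$, we therefore have $L^*q\ge\varepsilon/2$ and $q\ge-\varepsilon r^2/56$ on $\mathcal Z_r$. Consider

$$\Phi(t',x')=q(t',x')+\frac\varepsilon{28}\big(t'-t+|x'-x|^2\big)-\frac{\varepsilon r^2}{56T}\varpi(t',x').$$

Since $2n+1\le7$, we have $L^*\Phi\ge0$ in $\mathcal Z_r$ for small $r$. At each point of the lateral and terminal boundary of $\mathcal Z_r$, either $q=\varpi=0$ or $t'-t+|x'-x|^2\ge r^2$. So $\Phi\ge0$ there, and hence $\Phi(z)\ge0$. By Step 1,

$$\sigma\bar p(z)=\sigma p_g(z)-q(z)\le-\frac{\varepsilon r^2}{56T}\varpi(z).$$

This proves (S), after decreasing $\delta$. □

The next lemma adapts to our two-norm setting the relation between stability and uniform growth known from [4, 8, 15, 18].

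**Lemma 4.3.** *The control $\bar u$ is a stable local minimizer if and only if uniform quadratic growth holds.*

*Proof.* Let $\bar u$ be stable. By (4.2), it suffices to show that $u=u(\xi)$ whenever $u$ is stationary for $\xi$ and $(\xi,u)$ is close to $(\bar\xi,\bar u)$.

By Lemmas 4.2 and 2.5, the terms $-\kappa_\theta p\,\mathfrak r_\theta$ in (2.6) are nonnegative for $u'$ near $\bar u$. Hence $J_\xi(u')\ge J_\xi(u)-C_0\|u'-u\|_2^2$. Put $\mathcal M(v)=u(y_d,u_d+v)$, with adjoint state $p_v$. By minimality, $\mathcal M$ is monotone, and for small $v\in U$

$$\nu\,(v,\mathcal M(v)-u)\ge-C_0\|\mathcal M(v)-u\|_2^2.\tag{4.3}$$

Let $b=1+C_0/\nu$. For small $\tau>0$, the map

$$v\mapsto v-\tau\big(v+b(\mathcal M(v)-u)\big)=(1-\tau-\tau b)v+\tau b\,(p_v-p)/\nu$$

is an $L^2$-contraction. Let $C_2$ be an a priori bound for $\|(p_v-p)/\nu\|_{W^{2,1}_8}$. The set $\{v:\|v\|_{W^{2,1}_8}\le C_2,\ \|v\|_2\le\varrho\}$ is closed in $L^2(Q)$. By (2.1), it is small in $U$ if $\varrho$ is small. It is invariant under the map once $\|\mathcal M(0)-u\|_2$ is small.

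The fixed point satisfies $v=-b(\mathcal M(v)-u)$. By (4.3), $\mathcal M(v)=u$ and $v=0$. Thus $u=u(\xi)$.

Conversely, assume uniform quadratic growth with radius $R$. Uniqueness of minimizers and the Lipschitz estimate follow from Lemma 2.3, (2.3) and the sum of two inequalities (4.1). It remains to find a stationary control in $B_U(\bar u,R)$ for each $\xi$ near $\bar\xi$.

Truncate $f$ outside an interval that contains the values of all states from this ball. This gives a globally Lipschitz nonlinearity and an objective $\tilde J_\xi$ on $L^2(Q)$. By the direct method,

$$\tilde J_\xi(u)+M\big((\|u-\bar u\|_2^2-\varrho^2)^+\big)^2$$

has a global minimizer $u$. For large $M$, it satisfies $\|u-\bar u\|_2\le2\varrho$.

The proof of Lemma 2.3 shows that, for some $\iota\ge0$, the function $p=-\nu(u-u_d)-\iota(u-\bar u)$ solves an adjoint equation with a uniformly bounded coefficient. Its right-hand side is bounded in $L^{10}(Q)$, so $p$ is bounded in $W^{2,1}_8(Q)$, independently of $\iota$, $M$ and $\varrho\le1$. Moreover,

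$$u-\bar u=\frac\nu{\nu+\iota}(u_d-\bar u_d)-\frac{p-\bar p}{\nu+\iota}.$$

For small $\varrho$ and $\xi$ near $\bar\xi$, the last term is small in $L^2(Q)$, and thus in $L^\infty(Q)$ by (2.1). Hence $u\in B_U(\bar u,R)$, and the truncation is inactive.

Now (4.1) at $\bar u$ and $J_\xi(u)\le J_\xi(\bar u)$ give $\|u-\bar u\|_2\le C\|\xi-\bar\xi\|_\Xi$. For $\xi$ near $\bar\xi$ this is less than $\varrho$, so the penalty is inactive as well. Thus $u$ is a local minimizer of $J_\xi$, and it is stationary. □

Under (S), we define the second-order form

$$H(h)=\nu\|h\|_2^2+\int_Q(1-\bar p\bar c)\,\eta^2+\sum_{\theta\in\mathcal N}|\kappa_\theta|\,\mathcal C(\bar\chi_\theta,\eta),\qquad h\in L^2(Q),\tag{4.4}$$

where $\eta\in\mathbb W$ solves the linear equation $L\eta+\bar d\eta=h$.

**Lemma 4.4.** *If (S) and uniform quadratic growth with constant $\alpha$ hold, then $H(h)\ge2\alpha\|h\|_2^2$ for all $h\in L^2(Q)$.*

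*Proof.* Assume $H(h)<\infty$, and take $\chi^j,\eta_j$ from Lemma 3.5. For each $\theta$, Proposition 3.4 with $\varepsilon=1/j$ provides $\varphi_{\theta,j},e_{\theta,j},\mu_{\theta,j}$ for the pair $(\chi^j_\theta,\eta_j)$. Choose smooth cutoffs $\zeta_\theta$ with disjoint supports, equal to one near the compact sets $\{z\in\bar Q:\bar y(z)=\theta\}$. For $|s|\le1/4$, put

$$y_{j,s}=\bar y+\sum_\theta\zeta_\theta(\varphi_{\theta,j}+se_{\theta,j}),\qquad u_{j,s}=Ly_{j,s}+f(y_{j,s}).$$

Let $d_{j,s},c_{j,s}$ be the coefficients for the selection $(1_{\{y_{j,s}>\theta\}})_\theta$. Let $p_{j,s}$ solve the corresponding adjoint equation with target $\bar y_d$. Then $u_{j,s}$ is stationary for the data $(\bar y_d,u_{j,s}+p_{j,s}/\nu)$.

By (3.3), the selections converge weakly* to $\bar\chi$ along any sequence $s=s_j$. By compactness, $p_{j,s}\to\bar p$ in $C(\bar Q)$, so the data converge to $\bar\xi$ in $\Xi$. Lemma 2.5 and (S) give

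$$-\kappa_\theta p_{j,s}=(1+o(1))|\kappa_\theta||\bar p|\quad\text{on }\{|\bar y-\theta|\le\delta\}.$$

All these limits are uniform in $s$.

Fix a large $j$ and $w\in Y$. Apply (4.1) and (2.6) at $u_{j,s}$, with the competing state $y_{j,s}+\tau w$. Multiply by $2/\tau^2$ and average over $s$.

As a function of the base value $y$, the remainder $\mathfrak r_\theta$ has integral $\tau^2w^2/2$ over $\mathbb R$. Therefore, for small $\tau$,

$$\frac2{\tau^2}\operatorname{avg}_s\mathfrak r_\theta\le\frac{2w^2}{e_{\theta,j}}\,1_{\{|\bar y+\varphi_{\theta,j}-\theta|\le e_{\theta,j}/4+\tau|w|\}}.$$

The right-hand side is integrable by (2.2) and decreases to $w^2\mu_{\theta,j}$ as $\tau\searrow0$. For a.e. $s$, the set $\{y_{j,s}\in\mathcal N\}$ is null, so dominated convergence applies to all other terms. We obtain

$$
\begin{aligned}
(2\alpha-\nu)\operatorname{avg}_s\|Lw+d_{j,s}w\|_2^2\le{}&\operatorname{avg}_s\int_Q(1-p_{j,s}c_{j,s})w^2\\
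&+(1+o(1))\sum_\theta|\kappa_\theta|\int_Q|\bar p|w^2\mu_{\theta,j},
\end{aligned}
$$

where $o(1)$ refers to $j\to\infty$ and is independent of $w$.

By density and (2.2), this holds for all $w\in\mathbb W$. Insert $w=\eta_j$ and let $j\to\infty$. The assertion follows from (3.3), (3.4) and Lemma 3.5. □

**Theorem 4.5.** *Let Assumption 2.1 hold, and let $\bar u$ be stationary for $\bar\xi$. The following are equivalent.*

1. *$\bar u$ is a stable local minimizer in the sense of Definition 4.1.*
2. *Uniform quadratic growth holds.*
3. *The sign condition (S) holds, and $H(h)>0$ for all $h\in L^2(Q)\setminus\{0\}$.*

*In this case $\Lambda=\inf_{\|h\|_2=1}H(h)$ belongs to $(0,\infty]$. Uniform quadratic growth holds with every positive $\alpha<\frac12\min(\nu,\Lambda)$, and with no $\alpha>\Lambda/2$.*

*Proof.* By Lemmas 4.2–4.4, the first two statements are equivalent, and they imply the third as well as $\Lambda\ge2\alpha$.

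For the converse we use a compactness argument, as in [2, 9]. Assume (S). Let $u_k$ be stationary for $\xi_k\to\bar\xi$, let $u_k,u_k'\to\bar u$ in $U$, and let $\tau_k=\|u_k'-u_k\|_2>0$. Suppose that

$$\ell=\liminf_k\,2\tau_k^{-2}\big(J_{\xi_k}(u_k')-J_{\xi_k}(u_k)\big)<\infty.$$

Along a subsequence that realizes $\ell$, we have

$$h_k=\frac{u_k'-u_k}{\tau_k}\rightharpoonup h\ \text{ in }L^2(Q),\qquad\eta_k=\frac{S(u_k')-S(u_k)}{\tau_k}\rightharpoonup\eta\ \text{ in }\mathbb W.$$

For large $k$, the function $\mu_{\theta,k}=2\mathfrak r_{\theta,k}/\tau_k^2$ is supported in $\{|\bar y-\theta|\le\delta\}$. There $-\kappa_\theta p_k=(1+o(1))|\kappa_\theta||\bar p|$, by Lemma 2.5. All other terms in (2.6) are $O(\tau_k^2)$. Hence $\int_Q\varpi\mu_{\theta,k}$ is bounded, and Proposition 3.3 applies with $\chi=\bar\chi_\theta$.

By (3.1), $h_k=L\eta_k+d(y_k,\chi_k)\eta_k+o(1)$ in $L^2(Q)$, so $h=L\eta+\bar d\eta$. Passing to the limit in (2.6) gives

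$$\ell\ge H(h)+\nu(1-\|h\|_2^2),\qquad\|h\|_2\le1.\tag{4.5}$$

If uniform quadratic growth failed for every $\alpha$, there would be such sequences with $\ell\le0$. By (4.5), this contradicts the third statement. If it fails for a given $\alpha$, there are such sequences with $\ell\le2\alpha$. Then (4.5) yields $2\alpha\ge\min(\nu,\Lambda)$. □

We close this section with a comparison. For $\mathcal N=\emptyset$, the theorem is the classical criterion. If $\nabla\bar y\neq0$ on the level sets, $\mathcal C$ is the parabolic counterpart of the surface term in [17].

Compared with [2], the form $H$ gains the curvature term, and $f$ need not be convex or concave near its kinks. In return, the sign must be strict and positivity is required in all directions. The setting of [2] allows more general operators, objectives and sets of kinks than ours.

By Remark 2.2, the third statement also implies stability under small perturbations of $u_d$ in $L^r(0,T;L^2(\Omega))$, $r>4/(4-n)$. Our necessity proof uses perturbations that are small in $U$, and we do not claim necessity for the smaller class.

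## 5. Lipschitz stability for concrete settings

If $f$ is piecewise affine, then $\bar c=0$, and so $H(h)\ge\nu\|h\|_2^2$ under (S). Theorem 4.5 then reduces to a first-order test.

**Corollary 5.1.** *Let Assumption 2.1 hold with a piecewise affine $f$. A stationary control is a stable local minimizer if and only if (S) holds. For $f=\max(0,\cdot)$ and $\bar u_d=0$, this means that $\bar u\ge\delta\varpi$ on $\{|\bar y|\le\delta\}$ for some $\delta>0$.*

The following example shows the effect of the curvature term on a completely degenerate level set.

**Example 5.2.** Let $f(y)=y^++1-e^{-y}$, let $M>0$, and let $\bar\chi:Q\to[1/4,3/4]$ be measurable. For the data

$$\bar y_d=M+M(1+\bar\chi)\varpi,\qquad\bar u_d=-M\varpi/\nu,$$

the control $\bar u=0$ is stationary. The associated quantities are $\bar y=0$, $\bar p=-M\varpi$, $\bar d=1+\bar\chi$ and $\bar c=-1$. Condition (S) holds.

Since $\mathfrak r_0\ge|w|/4$, the expansion (2.6) gives

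$$J_{\bar\xi}(u)-J_{\bar\xi}(0)\ge\frac\nu2\|u\|_2^2+\frac M8\int_Q\varpi\,|S(u)|$$

for small $u\in U$. Thus, for every $M$ and $\bar\chi$, the control $\bar u$ is a local minimizer with quadratic growth and trivial critical cone. Its stability, however, depends on $\bar\chi$.

* If $\bar\chi=1/2$, then $\mathcal C=0$ and $H(h)=\nu\|h\|_2^2+\int_Q(1-M\varpi)\eta^2$, where $\eta$ does not depend on $M$. For large $M$, the minimizer is not stable.
* If $\bar\chi=1/2+\varepsilon x_1$ with small $\varepsilon\ne0$, then $|m|=|\varepsilon|\eta^2\,dz$ and $\nabla\bar y=0$. Hence $H(h)=\infty$ for all $h\ne0$, and the minimizer is stable for every $M$.

## Appendix A

Functions are extended by zero for $x\notin\Omega$. For $\ell>0$ we write

$$A_\ell\chi(t,x)=\operatorname{avg}_{|x'|<\ell}|\chi(t,x+x')-\chi(t,x)|,\qquad\omega^\ell(x)=\sup_{|x'|<\ell}\omega(x+x').$$

For $\eta\in\mathbb W$ and a.e. $t$, the function $\eta(t)\in H^2(\Omega)$ is continuous. So $O_t=\{\eta(t)\ne0\}$ is open.

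**Lemma A.1.** *Let $\chi:Q\to[0,1]$ be measurable, $\eta\in\mathbb W$ and $m=\nabla(\chi\eta^2)-\chi\nabla(\eta^2)$.*

*(i) The distribution $m$ is a Radon measure if and only if $\chi(t)\in BV_{\rm loc}(O_t)$ for a.e. $t$ and, with $m_t=1_{O_t}\eta^2D\chi(t)$, the measure $|m_t|\,dt$ is locally finite on $Q$. In this case $|m|=|m_t|\,dt$.*

*(ii) In this case there are functions $\epsilon_\ell\ge0$ with $\|\epsilon_\ell\|_{L^1(0,T)}\to0$ as $\ell\to0$, such that*

$$\int_\Omega\omega\,\eta^2A_\ell\chi\,dx\le2\ell\int_\Omega\omega^\ell\,d|m_t|+2\ell^2\epsilon_\ell(t)\sup\omega\tag{A.1}$$

*for a.e. $t$, all $\ell>0$, and all bounded Borel functions $\omega\ge0$ that vanish on $\{\mathfrak d\le\ell\}$.*

*Proof.* (i) By slicing (see [1, Section 3.11]), $\nabla(\chi\eta^2)$ is a Radon measure if and only if almost all time slices of $\chi\eta^2$ are locally BV, with local variations that are locally integrable in time. The measure and its variation then disintegrate in $t$.

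The product rule holds for a bounded BV function and a continuous $W^{1,1}$ function. Multiplying a slice by $\eta^{-2}$ shows that $\chi(t)\in BV_{\rm loc}(O_t)$, and that $\eta^2D\chi(t)$ is the slice of $m$ on $O_t$. Conversely, for $g_\varepsilon=(\eta(t)^2-\varepsilon)^+$ we have

$$D(\chi g_\varepsilon)-\chi\nabla g_\varepsilon=g_\varepsilon D\chi\quad\text{in }\Omega.$$

Letting $\varepsilon\to0$ proves the converse implication. It also shows that the slices of $m$ are concentrated on $O_t$.

(ii) Fix $t$ and $|x'|<\ell$. If $O\subset O_t$ is open and contains the segments $[x,x+x']$ for all $x\in E$, then mollification gives

$$\int_E|\chi(x+x')-\chi(x)|\,dx\le\ell\,|D\chi|(O).$$

Use this with $O=\{\omega^\ell\eta^2>s\}$ and $E=\{x:\omega(x)\min_{[x,x+x']}\eta^2>s\}$, and integrate over $s>0$. We obtain

$$\int_\Omega\omega\,\min_{[x,x+x']}\eta^2\;|\chi(x+x')-\chi(x)|\,dx\le\ell\int_\Omega\omega^\ell\,d|m_t|.$$

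For a.e. $x$,

$$\eta(x)^2\le2\min_{[x,x+x']}\eta^2+2\ell^2\int_0^1|\nabla\eta(x+sx')|^2ds.$$

Averaging over $x'$ gives (A.1) with

$$\epsilon_\ell(t)=\operatorname{avg}_{|x'|<\ell}\int_0^1\!\!\int_{\mathbb R^n}|\nabla\eta(t,x+sx')|^2\,|\chi(t,x+x')-\chi(t,x)|\,dx\,ds.$$

Finally, $|\nabla\eta|^2$ is integrable, and the bounded differences of $\chi$ tend to zero in measure, uniformly for $|x'|<\ell$. Hence $\|\epsilon_\ell\|_{L^1(0,T)}\to0$. □
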